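# Exact algorithmic detectability threshold of the labeled stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unknown parameters of a sparse stochastic block model are commonly learned by the expectation–maximization (EM) algorithm with belief propagation (BP). Kawamoto predicted the detectability threshold of this algorithm by a heuristic stability argument. We analyze the nonlinear algorithm rigorously on the finite graph, with parallel updates. For two modules and uniformly random initial messages, we prove a sharp threshold. For a symmetric initial estimate and average degree above two, it is strictly higher than predicted, because the estimate overshoots the stability boundary. For any number of modules and possibly noncommuting affinity matrices, we prove a sharp threshold for messages that start near the uninformative state. It follows that finitely many initial estimates suffice to detect the modules, in time $O(N\log N)$, at any fixed margin above the threshold for known parameters.

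## I. Introduction

The stochastic block model (SBM) is a random graph with a hidden partition into modules. In the labeled SBM, each edge also has one of $p$ types. Decelle et al. [3] proposed to infer the partition by BP and to learn the parameters by the EM algorithm. When the parameters are known, which is called the Nishimori condition, the predicted threshold for two modules is [4]

$$\sum_\alpha \Delta c_\alpha^2/c_\alpha=4. \tag{1}$$

Here $c_\alpha$ is the average degree of type $\alpha$, and $\Delta c_\alpha=c^\alpha_{\rm in}-c^\alpha_{\rm out}$.

Kawamoto [1] argued that learning changes this threshold. In his picture, the M-step shrinks the estimate until the radius $\lambda_{\rm b}$ of the spectral band of linearized BP equals one. Detection succeeds if an isolated eigenvalue $\lambda_{\rm iso}$ then exceeds one. For a symmetric initial estimate, this gives

$$\sum_\alpha|\Delta c_\alpha|=2\sqrt c,\qquad c=\sum_\alpha c_\alpha . \tag{2}$$

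The argument is heuristic, and it requires all edge types to share one pattern of connections. The companion letter [2] leaves the robustness of the transient regime open.

Rigorous results concern other algorithms. Detection below Eq. (1) is impossible [5]. Methods based on walk counts reach the Nishimori threshold in the standard SBM [6–9] and in the labeled SBM with two modules [10]. Liu, Mohanty and Raghavendra [11] treat general models with matrix weights. References [10,11] build their optimal operators from the planted parameters. Nonlinear BP has been analyzed after an informative initialization [12,13], and random initialization has been analyzed in a dense Gaussian model [14]. We know of no earlier rigorous determination of the EM threshold. The obstacle is that the signal in random messages has relative size $N^{-1/2}$, so the tree approximation expires before the signal becomes visible.

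We obtain three results.

1. For two modules and random messages of order one, the threshold is $\lambda_{\rm iso}(\theta^\infty)=1$, where $\theta^\infty$ is the limit of an explicit recursion (Theorem 2). Under a mild degree condition, $\lambda_{\rm b}(\theta^\infty)$ is strictly less than one (Theorem 1), which corrects Eq. (2).
2. For messages that start near the uninformative state, we determine the threshold for any number of modules, without a common pattern of connections (Theorem 3).
3. A finite list of initial estimates, chosen without knowing the planted parameters, brings the threshold arbitrarily close to the Nishimori threshold (Theorem 4).

Sections II and III define the model and the algorithm. Section IV treats the transient dynamics, and Sec. V proves the thresholds. Sections VI and VII give the consequences for the phase diagram and for algorithmic infeasibility. Section VIII states what remains open. The appendices prove the probabilistic estimates.

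## II. Labeled SBM

Each of the $N$ vertices receives an independent uniform module $\sigma_i\in\{1,\dots,q\}$. Given the modules, each pair independently has label $A_{ij}=\alpha\in\{1,\dots,p\}$ with probability $c^\alpha_{\sigma_i\sigma_j}/N$. Otherwise it is a nonedge, $A_{ij}=0$. As in Ref. [1], all modules have the same average $\alpha$-degree $c_\alpha>0$. Thus

$$\mathbf c^\alpha=c_\alpha(\mathbf 1\mathbf 1^\top+qM^*_\alpha), \tag{3}$$

where $M^*_\alpha$ is symmetric with zero row sums. Such matrices act on $H=\mathbf 1^\perp\subset\mathbb R^q$, with inner product $\langle a,b\rangle=q^{-1}\sum_\sigma a_\sigma b_\sigma$.

An *estimate* is a tuple $M=(M_1,\dots,M_p)$ of such matrices with all entries greater than $-1/q$. The Perron–Frobenius theorem gives $\|M_\alpha\|<1$. Define

$$\lambda_{\rm b}(M)=\Big\|\sum_\alpha c_\alpha M_\alpha\otimes M_\alpha\Big\|^{1/2},\qquad J(M)=\sum_\alpha c_\alpha M^*_\alpha\otimes M_\alpha,\qquad \lambda_{\rm iso}(M)=\|J(M)\|. \tag{4}$$

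The Nishimori threshold is $\lambda_{\rm b}(M^*)=1$.

Reference [1] treats $M^*_\alpha=\frac{\Delta c_\alpha}{qc_\alpha}(W-\Omega\mathbf 1\mathbf 1^\top)$, where $W$ is a common indicator matrix with mean entry $\Omega$. Our $\lambda_{\rm b}$ and $\lambda_{\rm iso}$ are then its $|\lambda_2(W)\lambda_{\rm b}|$ and $|\lambda_2(W)\lambda_{\rm iso}|$.

For $q=2$, we write $\sigma_i=\pm1$ and identify $H$ with $\mathbb R$. Then $M_\alpha$ is a number $\theta_\alpha$, and

$$\theta^*_\alpha=\frac{\Delta c_\alpha}{2c_\alpha},\qquad \lambda_{\rm b}(\theta)^2=\sum_\alpha c_\alpha\theta_\alpha^2,\qquad J(\theta)=\sum_\alpha c_\alpha\theta^*_\alpha\theta_\alpha .$$

All parameters are fixed as $N\to\infty$, and "w.h.p." means with probability tending to one. The letters $C$ and $\delta$ denote positive constants, and $P$ denotes a bound of the form $(\log N)^C$. All three may change from line to line. We put

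$$\ell=\lceil(\log N)^{1/10}\rceil,\qquad\text{so that}\quad P=e^{o(\ell)}\quad\text{and}\quad P^{\ell^5}=N^{o(1)}.$$

Standard concentration and first-moment bounds show that the following hold w.h.p., and we assume them throughout.

- Module sizes and edge counts of each type are within $N^{2/3}$ of their means.
- All degrees are at most $\log N$.
- There are $N^{o(1)}$ cycles of length at most $\ell$.
- No connected subgraph with at most $\ell$ edges contains two cycles.

## III. Statistical inference by the EM algorithm

As in Ref. [1], the numbers $q$ and $c_\alpha$ are inputs, and each BP sweep is followed by one M-step. We keep the module sizes fixed at $1/q$. Let $\hat{\mathbf c}^\alpha$ be given by Eq. (3) with the current estimate $\hat M^t$. The E-step updates all messages in parallel:

$$\psi^{i\to j}_{t+1}\propto\exp\Big[-\frac1N\sum_{\alpha,k}\hat{\mathbf c}^\alpha\psi^k_t\Big]\prod_{k\in\partial i\setminus j}\hat{\mathbf c}^{A_{ik}}\psi^{k\to i}_t . \tag{5}$$

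The exponential and the product are componentwise. The marginal $\psi^i_{t+1}$ is defined in the same way, with $\partial i$ in place of $\partial i\setminus j$.

The M-step forms the pair marginals $\psi^{ij}_{\sigma\sigma'}\propto\psi^{i\to j}_{t+1,\sigma}\hat c^\alpha_{\sigma\sigma'}\psi^{j\to i}_{t+1,\sigma'}$ and sets

$$\hat M^{t+1}_\alpha=(1-\eta)\hat M^t_\alpha+\eta\,\mathrm{proj}_{\mathcal M}\big(q\langle\psi^{ij}\rangle_\alpha\big). \tag{6}$$

Here $\langle\cdot\rangle_\alpha$ is the average over $\alpha$-edges, and $\eta\in(0,1]$ is the learning rate, usually $1$. The projection is onto a linear space $\mathcal M$ of symmetric matrices with zero row sums, which contains the planted and initial matrices. When $\mathcal M$ is spanned by $W-\Omega\mathbf 1\mathbf 1^\top$, Eq. (6) is the update of $\hat x_\alpha$ in Ref. [1]. When no pattern is known, $\mathcal M$ is the whole space.

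We measure performance by the overlap

$$\mathcal O(\psi)=\max_\varpi\frac1N\sum_i\psi^i_{\varpi(\sigma_i)}-\frac1q,$$

where $\varpi$ ranges over permutations of the modules. This is the advantage over chance of an assignment sampled from the marginals.

Let $e$ range over directed edges and vertices, and write $\psi^e\propto\exp(y^e)$ with $y^e\in H$. The *factorized state* is $y=0$. We use the norms

$$\|y\|^2=\frac1N\sum_e|y^e|^2,\qquad \|y\|_V^2=\frac1N\sum_i|y^i|^2 .$$

For $q=2$, put $m^e=\tanh y^e$ and $f_\theta(y)=\operatorname{artanh}(\theta\tanh y)$. The algorithm becomes

$$y^{i\to j}_{t+1}=\sum_{k\in\partial i\setminus j}f_{\hat\theta^t_{A_{ik}}}(y_t^{k\to i})-\Big(\sum_\alpha c_\alpha\hat\theta^t_\alpha\Big)\frac1N\sum_km^k_t, \tag{7}$$

$$\hat\theta^{t+1}_\alpha=\hat\theta^t_\alpha+\eta\big(1-(\hat\theta^t_\alpha)^2\big)\Big\langle\frac{\xi_{ij}}{1+\hat\theta^t_\alpha\xi_{ij}}\Big\rangle_\alpha,\qquad \xi_{ij}=m^{i\to j}_{t+1}m^{j\to i}_{t+1}. \tag{8}$$

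We write this as $z_{t+1}=F(z_t)$, with $z=(y,\hat\theta)$ and $\|z\|=\|y\|+|\hat\theta|$. The map $F$ fixes every point $(0,\theta)$ and commutes with $y\mapsto-y$. While $\hat\theta$ stays in a fixed compact subset of $(-1,1)^p$, the map is $P$-Lipschitz, and its first two derivatives are bounded by $P$ in the maximum norm. Finally,

$$f_\theta'(y)=\theta\,d_\theta(y),\qquad 1-\tanh^2y\le d_\theta(y)=\frac{1-\tanh^2y}{1-\theta^2\tanh^2y}\le1 . \tag{9}$$

## IV. Transient dynamics of the M-step

In this section $q=2$. A *random start* consists of a fixed estimate $\theta^0\in(-1,1)^p$ and independent $m^e_0$ uniform on $(-a,a)$, for a fixed $a\in(0,1]$. The uniformly random messages of Ref. [1] correspond to $a=1$.

The early sweeps are described by density evolution for $\sigma_iy^i_t$:

$$Y_{t+1}=\sum_\alpha\sum_{k=1}^{n_\alpha}\varepsilon_{\alpha k}f_{\theta^t_\alpha}(Y_t^{\alpha k}),\qquad \theta^{t+1}_\alpha=\theta^t_\alpha+\eta\big(1-(\theta^t_\alpha)^2\big)\,\mathbb E\frac{\xi_\alpha}{1+\theta^t_\alpha\xi_\alpha}. \tag{10}$$

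Here $n_\alpha$ is Poisson with mean $c_\alpha$, the signs $\varepsilon_{\alpha k}$ have mean $\theta^*_\alpha$, and the $Y^{\alpha k}_t$ are copies of $Y_t$, all independent. Likewise, $\xi_\alpha=\varepsilon_\alpha\tanh Y_{t+1}\tanh Y'_{t+1}$ has independent factors. Let $\boldsymbol\sigma$ be the vector with entry $\sigma_i$ at $i$ and at every $i\to j$.

**Lemma 1.** *Start the algorithm from $(u+s\boldsymbol\sigma,\theta^0)$, where $|s|\le1$ and $u$ is either zero or the vector $y_0$ of a random start. Start Eq. (10) from $Y_0=u^e+s$. Let $T\le\ell^5$, and suppose that $\theta^t$ stays in a fixed compact subset of $(-1,1)^p$ for $t\le T$. With probability $1-N^{-1/2+o(1)}$, the following hold up to errors $N^{-1/5}$ for all $1\le t\le T$:*

$$\hat\theta^t=\theta^t,\qquad \|y_t\|^2=(1+c)\,\mathbb EY_t^2,\qquad \frac1N\sum_ig(\sigma_iy^i_t)=\mathbb Eg(Y_t),$$

*where $g(y)$ is any of $y$, $\tanh y$ and $\tanh^2y$.*

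The proof is in Appendix A. We now locate the end of the transient. Put $c_*=c$ if all $|\theta^0_\alpha|$ are equal, and $c_*=\min_\alpha c_\alpha$ otherwise.

**Theorem 1 (overshoot).** *For a random start, $\theta^t$ does not depend on $\theta^*$. Each coordinate keeps its sign and decreases in modulus, and the limit $\theta^\infty$ satisfies $\lambda_{\rm b}(\theta^\infty)\le1$. If*

$$2\eta(1-1/c_*)>1, \tag{11}$$

*then $\lambda_{\rm b}(\theta^\infty)<1$. For $\eta=1$, condition (11) is $c_*>2$.*

*Proof.* Each $Y_t$ is symmetric, so the signs $\varepsilon$ have no effect. Averaging over the sign of $\xi$ gives

$$\theta^{t+1}_\alpha=\theta^t_\alpha\Big[1-\eta\,\mathbb E\frac{(1-(\theta^t_\alpha)^2)\,\xi^2}{1-(\theta^t_\alpha)^2\xi^2}\Big]. \tag{12}$$

The bracket lies in $(0,1]$. This proves the monotonicity, and shows that equal moduli remain equal.

Put $v_t=\mathbb E\tanh^2Y_t$ and $\beta_t=\lambda_{\rm b}(\theta^t)^2$. For $m,w\in(-1,1)$, the average of $\big(\frac{m\pm w}{1\pm mw}\big)^2$ over the two signs equals

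$$m^2+w^2-m^2w^2\Big[1+\frac{(1-m^2)(1-w^2)(3-m^2w^2)}{(1-m^2w^2)^2}\Big].$$

This bracket lies in $[1,4]$. Let $w_k$ be independent symmetric variables in $(-1,1)$. By induction, $\mathbb E\tanh^2(\sum_k\operatorname{artanh}w_k)$ lies between $\sum_k\mathbb Ew_k^2-4\sum_{j<k}\mathbb Ew_j^2\,\mathbb Ew_k^2$ and $\sum_k\mathbb Ew_k^2$. Averaging over the Poisson numbers gives

$$\beta_tv_t-2\beta_t^2v_t^2\le v_{t+1}\le\beta_tv_t. \tag{13}$$

Suppose that $\beta_\infty\ge1$. Then $\theta^\infty\ne0$, so every $v_t$ is positive. Since $\mathbb E\xi^2=v_{t+1}^2$, Eq. (12) forces $\sum_t v_t^2<\infty$, and hence $v_t\to0$. If $\beta_\infty>1$, Eq. (13) would make $v_t$ eventually increasing. Therefore $\beta_\infty=1$.

In that case $v_{t+1}/v_t\to1$. Moreover, $v_{t+1}\ge v_t(1-3v_t)$ for large $t$, so $v_t\to0$ implies $\sum_tv_t=\infty$.

Now assume (11). Since $\beta_\infty=1$, we have $(\theta^\infty_\alpha)^2\le1/c_*$. By Eqs. (12) and (13), there are $b>b'>1$ such that, for large $t$,

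$$\beta_{t+1}\le\beta_t-b^2v_t^2,\qquad v_{t+1}\ge v_t(\beta_t-2b'v_t).$$

The ratio $\varrho_t=(\beta_t-1)/v_t$ is nonnegative, and it satisfies

$$\varrho_{t+1}-\varrho_t\le-v_t\,\frac{(\varrho_t-b')^2+b^2-b'^2}{\beta_t-2b'v_t}\le-\delta v_t .$$

This contradicts $\sum_tv_t=\infty$. ∎

Suppose that $\lambda_{\rm b}(\theta^\infty)<1$. Equation (9) gives $\mathbb EY_{t+1}^2\le\beta_t\mathbb EY_t^2$, so $\mathbb EY_t^2$ and $|\theta^t-\theta^\infty|$ decay exponentially. By Lemma 1, w.h.p.,

$$\|z_t-(0,\theta^\infty)\|\le e^{-\delta t}\qquad(\ell^3\le t\le\ell^5). \tag{14}$$

## V. Detectability threshold

### A. Spectral band

Let $q$ be arbitrary, and fix an estimate $M$ with $\lambda_{\rm b}(M)<1$. The linearization of Eq. (5) at $y=0$ is $\mathcal L=B-Q$, where

$$(By)^{i\to j}=\sum_{k\in\partial i\setminus j}M_{A_{ik}}y^{k\to i},\qquad (Qy)^e=\Big(\sum_\alpha c_\alpha M_\alpha\Big)\frac1N\sum_ky^k .$$

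The entry $(By)^i$ is the same sum over all of $\partial i$.

Let $\chi_i\in H$ have entries $q\delta_{\sigma\sigma_i}-1$. Define $\pi y=N^{-1}\sum_i\chi_i\otimes y^i\in H\otimes H$. Let $\iota(a\otimes b)$ be the vector with entry $\langle\chi_i,a\rangle b$ at $i$ and at every $i\to j$. For $q=2$, we have $\pi y=N^{-1}\sum_i\sigma_iy^i$ and $\iota1=\boldsymbol\sigma$. With $J=J(M)$, define the centered operator $\mathcal C$ by

$$\mathcal L=\mathcal C+\iota J\pi. \tag{15}$$

**Lemma 2.** *There are $r<1$ and $C$, depending only on $q$, $(c_\alpha)$ and $M$, such that w.h.p.:*

*(a) $\|\mathcal C^t\|\le Pr^t$ for all $t\ge0$.*

*(b) $\|\mathcal C^t\iota x\|_V\le Cr^t|x|$ for all $t\ge0$ and $x\in H\otimes H$.*

*(c) $\|\pi\iota-I\|+\sum_{t\ge1}r^{-t}\|\pi\mathcal C^t\iota\|=o(1)$.*

Appendix B proves this by the trace method of Ref. [8]. Matrix weights were handled by that method in Ref. [11].

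### B. Isolated eigenvalues

**Lemma 3.** *For some $r<1$, the following hold w.h.p.*

*(a) If $\lambda_{\rm iso}(M)<1$, then $\|\mathcal L^t\|\le Pr^t$ for all $t\ge0$.*

*(b) If $\lambda_{\rm iso}(M)>1$, then $\mathcal L$ has an eigenvalue $\lambda_N$ with $|\lambda_N|=\lambda_{\rm iso}(M)+o(1)$. For $q=2$, this eigenvalue is real and simple. Its spectral projection $\Pi$ then satisfies $\pi\Pi\boldsymbol\sigma=1+o(1)$ and $\|\mathcal L^t-\lambda_N^t\Pi\|\le Pr^t$ for all $t\ge0$.*

*Proof.* Take $r<1$ larger than the constant in Lemma 2 and, in case (a), larger than $\lambda_{\rm iso}$. Uniformly for $|w|\ge r$, the resolvent $R=(w-\mathcal C)^{-1}$ satisfies $\|R\|\le P$ and $G:=\pi R\iota=I/w+o(1)$. By Eq. (15),

$$\det(w-\mathcal L)=\det(w-\mathcal C)\det(I-GJ),\qquad (w-\mathcal L)^{-1}=R+R\iota J(I-GJ)^{-1}\pi R .$$

Thus the resolvent of $\mathcal L$ is bounded by $P$ at any fixed distance from the spectrum of $J$. By Rouché's theorem, each eigenvalue of $J$ of modulus greater than $r$ is approximated by eigenvalues of $\mathcal L$ with the same total multiplicity.

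For $q=2$, there is at most one such eigenvalue, so it is real. Integrating $w^t(w-\mathcal L)^{-1}$ over $|w|=r$ gives both bounds on the powers. Integrating $\pi(w-\mathcal L)^{-1}\iota=(w-J)^{-1}+o(1)$ over a small circle around $J$ gives $\pi\Pi\boldsymbol\sigma=1+o(1)$. ∎

### C. Nonlinear dynamics near the factorized state

We return to $q=2$, and assume $\lambda_{\rm b}(\theta^\infty)<1$ and $\lambda_{\rm iso}(\theta^\infty)\ne1$. All operators are evaluated at $\theta^\infty$. Set $\Lambda=\lambda_N^\ell$ in the unstable case and $\Lambda\Pi=0$ in the stable case. Put

$$\zeta=e^{-\ell^2},\qquad U=\{(y,\theta):\|y\|\le\zeta,\ |\theta-\theta^\infty|\le\zeta\}.$$

A state in $U$ may still have many messages of order one, so a Taylor expansion does not suffice. The next lemma uses the fact that, by Eq. (9), a large message can only weaken an edge.

**Lemma 4.** *W.h.p., all $z,\bar z\in U$ with difference $\Delta=(\Delta y,\Delta\theta)$ satisfy*

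$$\|F^\ell(z)-F^\ell(\bar z)-(\Lambda\Pi\Delta y,\Delta\theta)\|\le\kappa\|\Delta\|,\qquad\kappa=e^{-\delta\ell}. \tag{16}$$

*Proof.* Since $U$ is convex, it suffices to estimate the Jacobian of $F^\ell$. During $\ell$ sweeps from $U$, the state stays within $P^\ell\zeta$ of $(0,\theta^\infty)$. Differentiating Eqs. (7) and (8) shows that the Jacobian of one sweep is

$$\operatorname{diag}(BD_t-Q,\ I)+O(P^\ell\zeta).$$

Here $D_t$ is diagonal with entries in $[0,1]$, and $1-D_t^e\le\tanh^2y^e_t$. By Lemma 3, it remains to prove

$$\Big\|\prod_{t<\ell}(BD_t-Q)-(B-Q)^\ell\Big\|\le e^{-\delta\ell}. \tag{17}$$

Expand both products into $2^\ell$ words, and compare corresponding words.

*Words containing $Q$.* Replace the factors $D_t$ by $I$ one at a time. Each resulting term contains a factor $D_t-I$ and a factor $Q$. With $\|x\|_1=N^{-1}\sum_e|x^e|$, we have

$$\|(D_t-I)x\|\le\|y_t\|\,\|x\|_\infty,\qquad \|(D_t-I)x\|_1\le\|y_t\|\,\|x\|,\qquad \|Qx\|_\infty\le C\|x\|_1 .$$

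Every other factor is bounded by $P$ in all three norms. Use the first inequality if a factor $Q$ acts before $D_t-I$, and the second otherwise. These words contribute at most $P^\ell\zeta$ in total.

*The word without $Q$.* At most $P^\ell\zeta N$ coordinates have $|y^e_t|>\sqrt\zeta$ at some time $t<\ell$. Let $S$ be the set of coordinates reachable from them in at most $\ell$ steps of $B$. Then $|S|\le P^\ell\zeta N$.

The factors $D_t$ multiply the weight of a walk by a number in $[0,1]$. If the walk ends outside $S$, that number is at least $1-\ell\zeta$. Let $B_+$ be the operator $B$ with weights $|\theta^\infty_\alpha|$. Entrywise,

$$\Big|\prod_tBD_t-B^\ell\Big|\le\mathbf 1_SB_+^\ell+\ell\zeta B_+^\ell .$$

Taking absolute values of the weights leaves $\lambda_{\rm b}$ unchanged. Lemma 2 therefore gives $B_+=\mathcal C_++Q_+$, with $\|\mathcal C_+^t\|\le Pr^t$ and $\|Q_+x\|_\infty\le C\|x\|$. The identity $B_+^\ell=\mathcal C_+^\ell+\sum_{n<\ell}B_+^nQ_+\mathcal C_+^{\ell-1-n}$ now yields

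$$\|\mathbf 1_SB_+^\ell\|\le Pr^\ell+P^\ell\sqrt{|S|/N}.$$

This proves Eq. (17). ∎

Taking $\bar z$ to be the fixed point $(0,\hat\theta^t)$, we obtain for $z_t\in U$

$$\|y_{t+\ell}-\Lambda\Pi y_t\|+|\hat\theta^{t+\ell}-\hat\theta^t|\le\kappa\|y_t\|. \tag{18}$$

### D. Two modules with random messages

For the detectable side we use the following condition. Its first alternative covers the two-module phase diagram of Ref. [1].

**(A)** Either all $|\theta^0_\alpha|$ are equal, or no two of the products $\theta^0_\alpha\theta^*_\alpha$ have opposite signs.

**Theorem 2 (exact threshold).** *Run the EM algorithm with $q=2$ from a random start. Suppose that $\lambda_{\rm b}(\theta^\infty)<1$, as is guaranteed by (11).*

*(i) If $\lambda_{\rm iso}(\theta^\infty)<1$, then w.h.p. the messages converge to the factorized state, and $\sup_{t\ge1}\mathcal O(\psi_t)=o(1)$.*

*(ii) If $\lambda_{\rm iso}(\theta^\infty)>1$ and (A) holds, there are $C,\epsilon_1>0$ with the following property. Fix $\epsilon\in(0,\epsilon_1)$, and let $\tau$ be the first time $t\ge\ell^5$ at which $N^{-1}\sum_i(m^i_t)^2\ge\epsilon^2$. Then w.h.p. $\tau\le C\log N$ and $\mathcal O(\psi_\tau)\ge\epsilon/C$.*

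Part (ii) needs two facts about density evolution, proved in Appendix A. Fix $\lambda$ with $1<\lambda<\lambda_{\rm iso}(\theta^\infty)$, and write $\mu_t=\mathbb EY_t$.

**Lemma 5.** *Assume the hypotheses of (ii).*

*(a) Shift the variable $Y_0$ of the random start by $s$. Then $|\partial_s\mu_t|\ge\delta\lambda^t$ at $s=0$. For $|s|\le N^{-1/10}$ and $t\le\ell^5$, both $|\partial_s\theta^t|$ and $|\partial_s^2\mu_t|$ are at most $C^t$.*

*(b) There is $\epsilon_0>0$ with the following property. Start Eq. (10) from the estimate $\theta^\infty$ and $Y_0=s$, where $0<|s|\le\epsilon_0$. Let $T_s$ be the first time at which $|\mu_t|>\epsilon_0$. For $1\le t\le T_s$, the estimate stays in a fixed compact subset of $(-1,1)^p$, and*

$$|\mu_t|\ge\lambda|\mu_{t-1}|,\qquad \mathbb EY_t^2\le C\mu_t^2,\qquad |\mathbb E\tanh Y_t|\ge|\mu_t|/2 .$$

*Proof of Theorem 2.* We group the sweeps into blocks of length $\ell$, and call the multiples of $\ell$ block times.

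(i) Up to time $\ell^5$, the overlap is $o(1)$ by Lemma 1, because $Y_t$ is symmetric. From then on, Eqs. (14) and (18) show by induction that the state is in $U$ at all block times and that each block multiplies $\|y\|$ by at most $\kappa$. Within a block, the norm grows by at most $P^\ell$. Both claims follow.

(ii) *Step 1: an expanding cone.* Extend $\Pi$ by zero on the parameter coordinates. Put

$$\mathcal K=\{\Delta:\|\Pi\Delta\|\ge\|\Delta\|/2\},\qquad P_0=4(1+\|\Pi\|)\le P .$$

Let $\Delta$ be the difference of two states in $U$, and let $\Delta'$ be their difference one block later. Equation (16) gives $\|\Delta'-\Lambda\Pi\Delta\|\le2\|\Delta\|$, and hence $\|(I-\Pi)\Delta'\|\le P_0\|\Delta\|/2$. Therefore

$$\|\Delta'\|\ge P_0\|\Delta\|\ \Rightarrow\ \Delta'\in\mathcal K,\qquad\quad \Delta\in\mathcal K\ \Rightarrow\ \|\Delta'\|\ge\lambda^\ell\|\Delta\|. \tag{19}$$

Since $\lambda^\ell>P_0$, a difference in $\mathcal K$ stays there while both runs are in $U$.

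For a single run, Eq. (18) gives more. If $y_t\in\mathcal K$, the next block multiplies its norm by at least $\lambda^\ell$. If a block fails to halve the norm, then $y_{t+\ell}\in\mathcal K$. Suppose that the run is in $U$ at the block times in $[t',t'')$. According to whether $y_t$ lies in $\mathcal K$, we obtain for block times $t\in[t',t'']$

$$\|y_t\|\le2^{-(t-t')/\ell}\|y_{t'}\|+\lambda^{t-t''}\|y_{t''}\|,\qquad |\hat\theta^t-\hat\theta^{t'}|\le2\kappa\big(\|y_{t'}\|+\lambda^{t-t''}\|y_{t''}\|\big). \tag{20}$$

The second bound follows by summing the first in Eq. (18).

*Step 2: the run leaves $U$.* We show that the set of trapped initial conditions is thin. This idea is taken from the analysis of saddle points in Ref. [15].

Let $g(s)$ be the value of $\pi y_{\ell^4}$ for the run started from $y_0+s\boldsymbol\sigma$. On $[0,N^{-1/10}]$ we have $|g''|\le P^{\ell^4}=N^{o(1)}$. Apply Lemma 1 at the two ends of this interval, and compare difference quotients using Lemma 5(a). This gives, throughout the interval,

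$$g'(s)=\partial_s\mu_{\ell^4}\big|_{s=0}+o(1).$$

The difference between the shifted and unshifted runs thus satisfies

$$\|\Delta_{\ell^3}\|\le P^{\ell^3}s,\qquad\|\Delta_{\ell^4}\|\ge\delta\lambda^{\ell^4}s .$$

Since $(PP_0)^{\ell^3}=e^{o(\ell^4)}$, some block between these times expands $\Delta$ by at least $P_0$. If both runs stay in $U$, Eq. (19) shows that every later block expands it by at least $\lambda^\ell$. Hence there is a constant $C_1$ such that, for $N^{-3}\le s\le N^{-2}$, the two runs cannot both be in $U$ at all block times in $[\ell^3,C_1\log N]$.

Fix the graph and the modules. Let $\mathcal A$ be the set of $y_0$ for which both applications of Lemma 1 succeed and the run is in $U$ at all these block times. The translates $\mathcal A+jN^{-3}\boldsymbol\sigma$, for $0\le j\le N$, are disjoint. The vector $y_0$ has $O(N)$ independent coordinates, whose density has bounded variation. Each translate therefore has probability at least $\mathbb P(\mathcal A)-C/N$. It follows that $\mathbb P(\mathcal A)=O(1/N)$.

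*Step 3: comparison with a planted start.* Let $t_2+\ell$ be the first block time after $\ell^4$ at which $\|y\|>\zeta/P_0$. By Eq. (20), the parameters cannot cause an earlier exit from $U$. Equation (14) and Step 2 give $\ell^5\le t_2\le C_1\log N$. Put $t_1=t_2-\ell^4$. Equations (14) and (20), with $t'=\ell^4$ and $t''=t_2$, give

$$\|z_{t_1}-(0,\theta^\infty)\|\le e^{-\delta\ell^4}.$$

Let $\bar z_t(s)$ be the run on the same graph started from $(s\boldsymbol\sigma,\theta^\infty)$. Let $s_*$ be the least $s>0$ for which the maximum of $\|\bar y_t(s)\|$ over block times $t\le\ell^4$ equals $\zeta$. For $|s|\le s_*$, the run is in $U$ at these times, by Eq. (20).

Since $\pi\Pi\boldsymbol\sigma=1+o(1)$, the first block multiplies $\|\bar y\|$ by at least $\lambda^\ell$ and ends in $\mathcal K$. So do the later blocks. Consequently,

$$s_*\le\lambda^{-\ell^4},\qquad\|\Pi\bar y_{\ell^4}(s_*)\|\ge\zeta/2 .$$

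The map $s\mapsto\Pi\bar y_{\ell^4}(s)$ is odd and continuous, and its values lie on a line. Since $\|\Pi y_{t_2}\|\le\zeta/4$, there is $s\in[-s_*,s_*]$ with $\Pi\bar y_{\ell^4}(s)=\Pi y_{t_2}$.

For this $s$, the difference $z_{t_1+t}-\bar z_t(s)$ is annihilated by $\Pi$ at $t=\ell^4$. By Eq. (19), no earlier block expanded it by more than $P_0$. Thus

$$\|z_{t_2}-\bar z_{\ell^4}(s)\|\le P_0^{\ell^3}\big(e^{-\delta\ell^4}+C\lambda^{-\ell^4}\big)\le e^{-\delta'\ell^4} \tag{21}$$

for some $\delta'>0$.

*Step 4: the overlap.* Round $s$ to a nonzero multiple of $N^{-1/4}$. This changes $\bar z_{\ell^4}$ by at most $N^{-1/4+o(1)}$. By a union bound, Lemma 1 holds w.h.p. for all such multiples in $[-\epsilon_0,\epsilon_0]$, up to time $\min(T_s,\ell^5)$. By Eq. (21) and the Lipschitz bound, the two runs remain within $e^{-\delta\ell^4}$ of each other for $\ell^4\le t\le\min(T_s,\ell^4+\ell^3)$.

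The norm of $\bar y_t$ is $o(1)$ up to time $\ell^4+\ell$, so $T_s>\ell^4+\ell$. At that time the norm is at least $\zeta/(2P_0)$, by the choice of $t_2$. Lemmas 1 and 5(b) then give $|\mu_{\ell^4+\ell}|\ge\zeta/P$, and hence $T_s\le\ell^4+C\ell^2$. The comparison therefore lasts until $T_s$.

For $t_2\le t\le t_1+T_s$, Lemma 5(b) now gives

$$2\,\mathcal O(\psi_t)=\Big|\frac1N\sum_i\sigma_im^i_t\Big|\ge\delta\Big(\frac1N\sum_i(m^i_t)^2\Big)^{1/2}-o(1).$$

At the last of these times, the left side is at least $\epsilon_0/2-o(1)$. On $[\ell^5,t_2]$, we have $\|y_t\|=o(1)$. For $\epsilon<\epsilon_1=\epsilon_0/2$, the time $\tau$ therefore lies in $[t_2,t_1+T_s]$, and the claim follows. ∎

### E. General modular structure

Now let $q$ and the planted matrices be arbitrary. We start the messages close to the factorized state, so that BP initially acts as a power method. This device was used for graph coloring in Ref. [16].

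Take an initial estimate $M$ with $\lambda_{\rm b}(M)<1$. Draw the $y_0^e$ independently and uniformly from the ball of radius $N^{-4}$ in $H$. Stop at the first time $\tau$ at which $\|y_\tau\|_V>N^{-3}$. With $x^i=y^i_\tau/\|y_\tau\|_V$ and a constant $K$, return

$$\tilde\psi^i=\frac1q\Big(\mathbf 1+\frac{\tilde x^i}K\Big),$$

where $\tilde x^i=x^i$ if $\max_\sigma|x^i_\sigma|\le K$, and $\tilde x^i=0$ otherwise.

**Theorem 3 (general threshold).** *There are $K,\delta_0>0$, depending only on $q$, $(c_\alpha)$ and $M$, such that w.h.p.:*

*(i) If $\lambda_{\rm iso}(M)<1$, then $\tau=\infty$ and the messages converge to the factorized state.*

*(ii) If $\lambda_{\rm iso}(M)>1$, then $\tau=O(\log N)$.*

*(iii) Whatever the value of $\lambda_{\rm iso}(M)$, if $\tau\le\log^2N$, then $\mathcal O(\tilde\psi)\ge\delta_0$.*

*Proof.* Write $y_{t+1}=\mathcal Ly_t+e_t$. The M-step leaves the estimate unchanged at $y=0$, and $\|y\|_\infty\le\sqrt N\|y\|$. While the state is close to $(0,M)$ in the maximum norm, Taylor's theorem gives

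$$\|e_t\|\le P\|y_t\|\big(\sqrt N\|y_t\|+|\hat M^t-M|\big),\qquad|\hat M^{t+1}-\hat M^t|\le C\|y_{t+1}\|. \tag{22}$$

(i) We have $y_t=\mathcal L^ty_0+\sum_{n<t}\mathcal L^ne_{t-1-n}$. Fix $r_1\in(r,1)$. By Lemma 3(a) and Eq. (22), induction gives $\|y_t\|\le Pr_1^tN^{-4}$ and $\|e_t\|\le N^{-1}\|y_t\|$ for all $t$.

For the other parts, put $\nu_t=\pi y_t$ and use Eq. (15) to write

$$y_t=\mathcal C^ty_0+\sum_{n<t}\mathcal C^n\big(\iota J\nu_{t-1-n}+e_{t-1-n}\big). \tag{23}$$

Before time $\tau$, we have $|\nu_t|\le CN^{-3}$. Lemma 2(a), Eq. (22) and induction show that

$$\|y_t\|\le PN^{-3},\qquad\|e_t\|\le PN^{-11/2}\qquad\big(t\le\min(\tau,\log^2N)\big). \tag{24}$$

(ii) Let $\phi$ be a linear functional of norm one with $\phi\mathcal L=\lambda_N\phi$. Write $\phi(y)=N^{-1}\sum_e\langle\phi^e,y^e\rangle$. Some coordinate has $|\phi^e|\ge\delta$. Conditioning on all other coordinates of $y_0$ gives

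$$\mathbb P\big(|\phi(y_0)|\le N^{-21/4}\big)\le CN^{-1/4}.$$

Outside this event, Eq. (24) gives $|\phi(y_{t+1})|\ge\lambda|\phi(y_t)|$ for a fixed $\lambda>1$. This growth is compatible with Eq. (24) for only $O(\log N)$ sweeps.

(iii) Put $h=\|y_\tau\|_V>N^{-3}$. Apply Lemma 2(c) and Lemma 2(b) to Eq. (23). We obtain

$$\nu_t=J\nu_{t-1}+o(h)\quad(1\le t\le\tau),\qquad h\le C\sum_{n<\tau}r^n|J\nu_{\tau-1-n}|+o(h).$$

Choose a constant $n_0$ such that the terms with $n\ge n_0$ contribute at most $h/2$. Since $J$ is symmetric, Hölder's inequality gives $|Jx|^{n+1}\le|x|^n|J^{n+1}x|$. For $n<n_0$, it follows that

$$|J\nu_{\tau-1-n}|\le Ch\big(|\nu_\tau|/h+o(1)\big)^{1/(n+1)}.$$

Hence $|\pi x|=|\nu_\tau|/h\ge\delta$. These constants do not depend on $M^*$, since $\|J\|\le c$.

Truncation changes $\pi x$ by at most $C/K$, so $|\pi\tilde x|\ge\delta/2$ for large $K$. View $\pi\tilde x$ as a matrix with zero row and column sums. Then

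$$\mathcal O(\tilde\psi)=\frac1{q^2K}\max_\varpi\sum_\sigma(\pi\tilde x)_{\sigma,\varpi(\sigma)} .$$

These sums average to zero over $\varpi$. They vanish simultaneously only for the zero matrix, because the span of the permutation matrices contains $H\otimes H$. By compactness, their maximum is at least a constant times $|\pi\tilde x|$. ∎

## VI. Detectability phase diagrams

### A. A single run with two modules

Take $\eta=1$ and $c>2$. Let the initial estimates have a common nonzero modulus and signs $s_\alpha$. By Theorem 1,

$$\theta^\infty_\alpha=s_\alpha\lambda_\infty/\sqrt c,\qquad \lambda_\infty=\lambda_{\rm b}(\theta^\infty)<1.$$

The number $\lambda_\infty$ depends only on $c$, $a$ and the initial modulus. It is positive, because the factors in Eq. (12) are positive and approach one exponentially fast. By Theorem 2, the phase boundary is exactly

$$\Big|\sum_\alpha s_\alpha\Delta c_\alpha\Big|=\frac{2\sqrt c}{\lambda_\infty}. \tag{25}$$

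With the correct signs, this boundary has the shape predicted by Eq. (2), but it lies strictly farther out.

The difference persists for $p=1$, where Ref. [1] predicts no loss from learning if the initial estimate is strong enough. For every fixed nonzero initial estimate, the algorithm converges to the factorized state throughout $2\sqrt c<|\Delta c|<2\sqrt c/\lambda_\infty$. Detection is possible in this interval [6,7].

### B. Several initial estimates

Reference [1] observed that its boundary touches the Nishimori threshold at a point determined by the initial estimate. Theorem 3 turns this observation into an algorithm for general modular structures.

**Theorem 4.** *Fix $q$, $(c_\alpha)$, $\mathcal M$ and $\gamma>0$. There are a finite list of estimates and a constant $\delta_0>0$, depending only on these data, with the following property. Run the algorithm of Sec. V E in parallel from all listed estimates, and return the output of the first run that stops. If $\lambda_{\rm b}(M^*)\ge1+\gamma$, then w.h.p. this takes $O(N\log N)$ arithmetic operations and gives overlap at least $\delta_0$.*

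*Conversely, if $\lambda_{\rm b}(M^*)\le1$, then the run from any fixed estimate with $\lambda_{\rm b}(M)<1$ converges w.h.p. to the factorized state.*

*Proof.* Let $b=\lambda_{\rm b}(M^*)>1$, and choose $s\in(b^{-2},b^{-1})$. Then $M=sM^*$ is an estimate with $\lambda_{\rm b}(M)=sb<1$ and $\lambda_{\rm iso}(M)=sb^2>1$. The last inequality persists for the same $M$ when $M^*$ varies in a neighborhood.

The planted tuples with $\lambda_{\rm b}(M^*)\ge1+\gamma$ form a compact set, so finitely many such neighborhoods cover it. List the corresponding estimates. By Theorem 3(ii), some run stops within $O(\log N)$ sweeps. By Theorem 3(iii), the first run to stop has overlap bounded below. Each sweep costs $O(N)$ operations.

For the converse, let $w$ range over words of length $2n$ in the labels, with corresponding products $c_w$, $M_w$ and $M_w^*$. Then

$$\operatorname{tr}J^{2n}=\sum_wc_w\operatorname{tr}M^*_w\operatorname{tr}M_w. \tag{26}$$

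Applying the Cauchy–Schwarz inequality and letting $n\to\infty$ gives $\lambda_{\rm iso}(M)\le\lambda_{\rm b}(M^*)\lambda_{\rm b}(M)<1$. Theorem 3(i) applies. ∎

For two modules this threshold cannot be lowered. When $\sum_\alpha c_\alpha(\theta^*_\alpha)^2<1$, no estimator is positively correlated with the planted partition [5].

## VII. Algorithmic infeasibility

References [1,2] predict that adding an edge type can destroy detectability. Equation (25) confirms this for a single run. An added type with $\Delta c_\alpha=0$ increases $c$ and leaves the left side unchanged, so enough such edges always cause failure.

The effect disappears with several initial estimates. For $M=M^*$, every term of Eq. (26) is nonnegative. Adding an edge type therefore cannot decrease $\lambda_{\rm b}(M^*)$.

For example, Ref. [1] considers $c_1=3$ and $\theta^*=(0.7,-0.1)$, and predicts failure for $c_2$ between about $2.54$ and $55.46$. Here $\lambda_{\rm b}(\theta^*)^2=1.47+0.01\,c_2$, so the algorithm of Theorem 4 succeeds for every $c_2>0$.

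## VIII. Summary and Discussion

For two modules, we followed the EM algorithm from random messages through its transient, and then to convergence or escape. The isolated eigenvalue decides the outcome, as Ref. [1] proposed. It must be evaluated at $\theta^\infty$, which lies strictly inside the region $\lambda_{\rm b}<1$ under condition (11). For general affinity matrices, the corresponding quantity is $\|\sum_\alpha c_\alpha M^*_\alpha\otimes M_\alpha\|$. Finitely many initial estimates remove the loss due to learning, up to any fixed margin.

The results have the following limits.

- They concern parallel updates with one sweep per M-step. Other schedules may end the transient elsewhere.
- Theorem 2 does not cover $\lambda_{\rm b}(\theta^\infty)=1$, and its detectable side uses condition (A).
- For $q\ge3$, we treat only small initial messages, and we rescale the output. Equation (9) has no direct analogue there.
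- Failure means convergence to the factorized state, as in Ref. [1]. We do not claim that the vanishing deviations carry no information.

Whether the estimate converges to the planted parameters after the escape is not settled here.

## Appendix A: Density evolution

*Proof of Lemma 1.* Let $\tilde y_t$ be generated by Eq. (7), with the deterministic parameters $\theta^t$ and without the last term. Each coordinate depends only on a ball of radius $t$, together with its labels and initial messages.

Balls of radius $T+1$ have at most $(\log N)^{T+2}=N^{o(1)}$ vertices, except with probability smaller than any power of $N$. Breadth-first exploration therefore couples the balls around two given vertices to two independent Poisson trees, with failure probability $N^{-1+o(1)}$.

On the tree, $\sigma_i\tilde y^i_t$ has the law of $Y_t$ and is independent of $\sigma_i$. In particular, $\mathbb E\tanh\tilde y_t^i=0$. Across an $\alpha$-edge, the variables $\sigma_i\tilde y_t^{i\to j}$, $\sigma_j\tilde y_t^{j\to i}$ and $\sigma_i\sigma_j$ are independent, with the laws of $Y_t$, $Y_t$ and $\varepsilon_\alpha$.

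Every average in the lemma and in Eqs. (7) and (8) is formed from local functions bounded by a polynomial in the degree. By the coupling and Chebyshev's inequality, these averages, evaluated at $\tilde y$, are all within $O(N^{-1/4})$ of their tree values with probability $1-N^{-1/2+o(1)}$. On this event,

$$\|F(\tilde y_t,\theta^t)-(\tilde y_{t+1},\theta^{t+1})\|\le PN^{-1/4}.$$

The Lipschitz bound then gives $\|z_t-(\tilde y_t,\theta^t)\|\le P^tN^{-1/4}=N^{-1/4+o(1)}$, which implies the lemma. ∎

*Proof of Lemma 5(a).* Let dots denote derivatives in $s$. Differentiate Eq. (10) twice. Induction bounds $\mathbb E\dot Y_t^2$, $|\dot\theta^t|$, $\mathbb E|\ddot Y_t|$ and $|\ddot\theta^t|$ by $C^t$, as long as the parameters stay in a compact set. They do so in the stated range, because $C^t|s|=o(1)$.

Changing $s$ to $-s$ negates $Y_t$ in law and leaves $\theta^t$ unchanged. Thus $\dot\theta^t=0$ at $s=0$. Let $G$ be bounded and even. The Poisson identity $\mathbb E[n\,h(n)]=\mathbb E[n]\,\mathbb E[h(n+1)]$ and the symmetry of $Y_{t+1}$ give

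$$\mathbb E[G(Y_{t+1})\dot Y_{t+1}]=\mathbb E[(\mathcal T_tG)(Y_t)\dot Y_t],$$

where

$$(\mathcal T_tG)(y)=\sum_\alpha c_\alpha\theta^*_\alpha\theta^t_\alpha\;d_{\theta^t_\alpha}(y)\,\mathbb EG\big(Y_{t+1}+f_{\theta^t_\alpha}(y)\big).$$

The function $\mathcal T_tG$ is again bounded and even. Hence $\dot\mu_t=\mathbb E(\mathcal T_0\cdots\mathcal T_{t-1}1)(Y_0)$.

On even functions, the positive operator $G\mapsto d_\theta\,\mathbb EG(Y_{t+1}+f_\theta)$ depends only on $|\theta|$. Under either alternative of (A), we therefore have $\mathcal T_t=J(\theta^t)\mathcal T^+_t$, where $\mathcal T_t^+$ is a convex combination of these operators. Monotonicity of the moduli also gives $|J(\theta^t)|\ge\lambda_{\rm iso}(\theta^\infty)$.

Let $\bar\theta=\max_\alpha|\theta^0_\alpha|<1$. For $G\ge0$ and $0<b<1$, Eq. (9) gives

$$\inf_{|y|\le b}\mathcal T_t^+G\ge(1-b^2)\,\mathbb P\big(|Y_{t+1}|\le(1-\bar\theta)b\big)\inf_{|y|\le b}G .$$

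The probability is always at least $e^{-c}$, and it tends to one. Choose $b$ with $(1-b^2)\lambda_{\rm iso}(\theta^\infty)>\lambda$. Since $\mathbb P(|Y_0|\le b)>0$, iteration gives $|\dot\mu_t|\ge\delta\lambda^t$. ∎

*Proof of Lemma 5(b).* For all real $y$, we have $|f_\theta(y)-\theta y|\le Cy^2$ and $|f_\theta(y)|\le|\theta y|$. Hence Eq. (10) gives

$$\mu_{t+1}=J(\theta^t)\mu_t+O(\mathbb EY_t^2),\qquad \mathbb EY_{t+1}^2\le\mu_{t+1}^2+\lambda_{\rm b}(\theta^t)^2\,\mathbb EY_t^2,\qquad |\theta^{t+1}-\theta^t|\le C\,\mathbb EY_{t+1}^2 .$$

Fix $\beta\in(\lambda_{\rm b}(\theta^\infty)^2,1)$. For small $\epsilon_0$, induction on $t\le T_s$ gives, in this order,

$$\lambda|\mu_{t-1}|\le|\mu_t|\le C|\mu_{t-1}|,\qquad \mathbb EY_t^2\le\frac{\mu_t^2}{1-\beta},\qquad|\theta^t-\theta^\infty|\le C\mu_t^2 .$$

The last bound comes from a geometric sum. It keeps $\lambda_{\rm b}(\theta^t)^2\le\beta$ and keeps $|J(\theta^t)|-\lambda$ bounded below by a positive constant, which closes the induction. Finally, $\mathbb E\tanh Y_t=\mu_t+O(\mu_t^2)$. ∎

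## Appendix B: Bound on the spectral band

We prove Lemma 2 conditionally on the modules. Choose constants with

$$\max\big(\lambda_{\rm b}(M),\max_\alpha\|M_\alpha\|\big)<\rho<\rho_1<r<1.$$

Put $M_0=0$ and $\bar M_{ij}=N^{-1}\sum_\alpha c^\alpha_{\sigma_i\sigma_j}M_\alpha$. For $i<j$, the matrices $X_{ij}=X_{ji}=M_{A_{ij}}-\bar M_{ij}$ are independent, centered and symmetric, with norm at most $\rho$. Equation (15) says that

$$(\mathcal Cy)^{i\to j}=(By)^{i\to j}-\sum_k\bar M_{ik}y^k,$$

and similarly at vertex coordinates.

**1. Reduction to vertices.** Let $S$ copy $x_i$ to the coordinates $i$ and $i\to j$. Put $(Ty)_i=(\mathcal Cy)^i$. Define $Z$ by $(Zy)^{i\to j}=-M_{A_{ij}}y^{j\to i}$ and $(Zy)^i=0$. Then $\mathcal C=ST+Z$, with $\|S\|,\|T\|\le P$ and $\|Z\|\le\rho$.

Set $\Gamma_0=I$ and $\Gamma_t=T\mathcal C^{t-1}S$. Splitting each word in $(ST+Z)^t$ at the first and last occurrences of $ST$ gives

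$$\mathcal C^t=Z^t+\sum_{a+b\le t-1}Z^aS\,\Gamma_{t-1-a-b}\,TZ^b. \tag{B1}$$

**2. Reduction to centered walks.** Let $1\le t\le\ell$. Call a walk in the complete graph *good* if it is nonbacktracking, has no loops, and its graph contains at most one cycle. Let $\Xi_t$ be the symmetric block matrix whose $(i,j)$ block is the sum of the ordered products of $X$ along good walks of length $t$ from $i$ to $j$. We claim that

$$\|\Gamma_t-\Xi_t\|\le N^{-1+o(1)}. \tag{B2}$$

The matrix $\Gamma_t$ is a sum over walks with two kinds of steps. A *real* step follows an edge and has weight $M_{A_{ij}}$. A *mean* step joins any two vertices, possibly equal, and has weight $-\bar M_{ij}$. Two consecutive real steps may not backtrack. Expanding $X$ shows that $\Xi_t$ consists exactly of the terms whose walk is good.

A term with $n$ mean steps has norm at most $(C/N)^n$. It consists of $n+1$ runs of real steps, possibly of length zero, and each run contains at most one cycle. If the runs are vertex-disjoint and at most one contains a cycle, the walk is good. In every remaining term, two runs meet or two runs contain cycles.

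Fix either endpoint and choose the runs in order. Some run after the first then has only $N^{o(1)}$ choices, so there are at most $N^{n-1+o(1)}$ such terms. All row and column sums of the block norms of $\Gamma_t-\Xi_t$ are therefore at most $N^{-1+o(1)}$. This proves Eq. (B2).

**3. One path.** Fix two endpoints, possibly equal. Summing over paths of length $n$ with distinct edges, we have

$$\sum_{i_1,\dots,i_{n-1}}\mathbb E\|X_{i_0i_1}\cdots X_{i_{n-1}i_n}\|_F^2\le C\rho^{2n}/N. \tag{B3}$$

To see this, replace the factors $X_{ij}$ by $M_{A_{ij}}$ one at a time. This can only increase the second moment. For a fixed word $w$ of labels, bound the probability of the last edge by $qc_\alpha/N$. Sum over the interior vertices from the end, each sum giving $c_\alpha(1+o(1))$. Finally, $\sum_wc_w\|M_w\|_F^2\le q\lambda_{\rm b}^{2n}$, because the map $Y\mapsto\sum_\alpha c_\alpha M_\alpha YM_\alpha$ has operator norm $\lambda_{\rm b}^2$ for the Frobenius norm.

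**4. The trace.** Expand $\mathbb E\operatorname{tr}\Xi_t^{2m}$ over closed walks made of $2m$ good pieces. Only walks that use every edge at least twice contribute. Suppose that the graph of such a walk has $v$ vertices and $v-1+g$ edges.

Call a vertex a *node* if it ends a piece or has degree at least three. All other vertices have degree two. Counting degrees shows that there are $O(m+g)$ nodes, joined by $O(m+g)$ chains. The number of chains exceeds the number of nodes by $g-1$.

Each chain is traversed from end to end at least twice. Bound the norm of the whole product by the product of the norms of these traversals. For each chain, use Eq. (B3) for two traversals and $\|X\|\le\rho$ for the others. Distinct chains are independent. Hence all walks of one shape, that is, equal up to renaming of vertices, contribute at most

$$C^{m+g}N^{1-g}\rho^{2mt}.$$

We next count shapes. The multigraph of chains, the chain lengths and the endpoints of the pieces can be chosen in $(2mt)^{C(m+g)}$ ways. Fix a spanning tree. A piece is determined by its endpoints and its sequence of oriented edges outside the tree.

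A good walk follows a simple path, winds around a cycle in one direction, and follows another simple path. Any of these parts may be empty. Its sequence thus consists of two lists of length at most $g$ and a periodic part with period at most $g$. There are at most $(2g+1)^{3g}(t+1)$ such sequences. Since $g\le2mt$, we obtain

$$\mathbb E\operatorname{tr}\Xi_t^{2m}\le\rho^{2mt}\sum_{g\ge0}N^{1-g}(2mt)^{Cm(g+1)}.$$

Take $m=\lfloor\log N/(4C\log\log N)\rfloor$. The sum is then at most $2N^{3/2}$. Markov's inequality gives, w.h.p. for all $t\le\ell$,

$$\|\Xi_t\|\le N^{1/m}\rho^t\le P\rho^t.$$

By Eqs. (B1) and (B2), $\|\mathcal C^t\|\le P\rho^t$ for $t\le\ell$. Since $P^{1/\ell}\to1$, submultiplicativity gives $\|\mathcal C^t\|\le P\rho_1^t$ for all $t$. This proves (a), and it also handles the terms with $t>\ell$ in (b) and (c).

**5. Bounded test vectors.** Let $x,x'$ be vertex vectors with bounded entries that depend only on the modules. In any moment of fixed order, there are $N^{o(1)}$ shapes. A shape with $v$ vertices and $e$ edges contributes at most $N^{v-e+o(1)}$, since $\mathbb E\|X_{ij}\|^2\le C/N$.

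The second moment of $N^{-1}\sum_i\langle x'_i,(\Xi_tx)_i\rangle$ involves two walks that together use every edge at least twice. If they are disjoint, each contains a cycle. Thus $v-e\le1$ in all cases, and the moment is at most $N^{-1+o(1)}$. By Eq. (B2) and Chebyshev's inequality, w.h.p. $\|\pi\mathcal C^t\iota\|\le N^{-1/3}$ for $1\le t\le\ell$. The balanced module sizes give $\pi\iota=I+o(1)$. This proves (c).

Finally, $\mathbb E\|\Xi_tx\|_V^{2k}$ involves $k$ pairs of walks, each pair sharing an endpoint. Here $v-e\le k$. Equality requires $k$ disjoint trees, each of which is a single path traversed by both walks of a pair. Equation (B3) therefore gives, for every fixed $k$,

$$\mathbb E\|\Xi_tx\|_V^{2k}\le(C\rho^{2t})^k+N^{-1+o(1)},$$

with $C$ independent of $k$. The probability that $\|\Xi_tx\|_V^2>2Cr^{2t}$ for some $t\le\ell$ is thus at most $2^{-k}/(1-\rho^2/r^2)+o(1)$. Since $k$ is arbitrary, this probability tends to zero. Apply the bound to the vertex parts of the images under $\iota$ of a basis of $H\otimes H$. Together with Eq. (B2), this proves (b). ∎
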